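# Active Learning under Label Shift with Arbitrarily Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for active learning under label shift rest on an estimated confusion matrix, and they degrade polynomially with the number of classes $k$. We propose WALLS, which obtains an unbiased importance weight for each example from a short random walk of label queries. When the blackbox predictor has precision above one half on every class, our generalization and label complexity bounds have no bias term, no holdout term and no dependence on $k$. The label complexity is then optimal up to logarithmic factors. For a general predictor, only the block of low-precision classes has to be inverted. We also prove that high accuracy costs nearly $k$ labels if queries come in a bounded number of batches, or if precision may fall slightly below one half.

**Keywords:** Active Learning, Label Shift, Importance Weighting, Random Walks

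## 1. Introduction

Under label shift, source and target share their class-conditional distributions and differ in their class proportions. Zhao et al. (2020) introduced the ALLS framework for active learning in this setting. Their main theorem bounds the excess target error after $n$ points by $\mathcal O(\sqrt{C_0\log n/n})$ plus a subsampling bias that does not vanish with $n$. Turning subsampling off removes the bias, but $C_0$ then contains $\|\theta\|_2^2\log|H|$ and $\|\theta\|_2^2/\sigma_{\min}^2$. Here $\theta+\mathbf 1$ is the vector of importance weights, and $\sigma_{\min}\le 1/k$ is the least singular value of a confusion matrix. Even with balanced classes, an accurate blackbox and weights in $\{1/2,3/2\}$, this makes $C_0$ of order at least $k\log|H|+k^3$. ALLS also labels a holdout set of $\lambda n$ points.

We present Walk-based Active Learning under Label Shift (WALLS). In the example above it has no bias and no holdout set, and its constant is of order $\log|H|$. It can therefore correct the shift without seeing a single label from most classes. Our bounds hold for every invertible confusion matrix (Theorems 1 and 2). Three lower bounds show that the $k$-free rate is optimal, that it requires adaptivity, and that precision one half is its threshold (Theorems 4–6).

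## 2. Background

**Learning under Label Shift** Lipton et al. (2018) estimate importance weights by inverting an empirical confusion matrix. Azizzadenesheli et al. (2019) regularize this estimator and derive generalization bounds. Later work studies likelihood methods (Garg et al., 2020), semiparametric estimators (Tian et al., 2023) and tighter confidence regions (Li et al., 2026). These methods estimate the whole weight vector from a passively drawn labeled sample.

**Active Learning under Distribution Shift** The closest work is ALLS, which builds on IWAL-CAL (Beygelzimer et al., 2010). Its conference version (Zhao et al., 2021) retains a bias term, a linear holdout and a polynomial dependence on $k$. Our outer loop is the elimination scheme of Balcan et al. (2009), analyzed through the disagreement coefficient of Hanneke (2007), with median-of-means estimates (Nemirovsky and Yudin, 1983). Without shift, Hanneke (2025) removes the disagreement coefficient from the leading term. Theorem 4 shows that its source–target analogue cannot be removed.

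**Local Solvers and Query Lower Bounds** Estimating one coordinate of the solution of a linear system by a random walk goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). Andoni et al. (2019) study sublinear-time solvers for diagonally dominant systems. Our walk adapts this idea to a system whose entries, including the diagonal, are accessible only through samples. Our lower bounds borrow from pointer chasing (Nisan and Wigderson, 1993), hidden parities in graph testing (Goldreich and Ron, 2002), and the difficulty of finding incoming edges (Bender and Ron, 2002).

## 3. The WALLS Framework

**Setting** The source $P$ and target $Q$ are distributions on $\mathcal X\times[k]$ with the same class conditionals. The unknown weights $r_y=Q(Y=y)/P(Y=y)$ are at most a known $B\ge1$. The learner receives i.i.d. unlabeled points from both distributions and may query labels of source points only. The class $H$ is finite, $\mathrm{err}$ denotes target error, $h^*$ minimizes it over $H$, and $\nu=\mathrm{err}(h^*)$.

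As in ALLS, a blackbox predictor $h_0$ has an invertible confusion matrix $M_{iy}=P(h_0(X)=i,Y=y)$, with least singular value $\sigma_{\min}$. Put $\pi_i=P(h_0(X)=i)$ and $R_{iy}=M_{iy}/\pi_i$, so that $R_{ii}$ is the *precision* of class $i$. Label shift gives

$$Q(h_0(X)=i)=(Mr)_i=\pi_i(Rr)_i. \tag{1}$$

**The hard set** WALLS is given a set $S\subseteq[k]$ and a margin $\gamma\in(0,1]$ such that

$$R_{ii}\ge(1+\gamma)/2\quad\text{for all } i\notin S. \tag{2}$$

The choice $S=[k]$, $\gamma=1$ is always valid. With $\pi_S=\sum_{i\in S}\pi_i$, define

$$\kappa=\pi_S\,\|(M^{-1})_{SS}\|_2\le 1/\sigma_{\min},$$

and set $\kappa=0$ when $S=\emptyset$. Any known upper bound may replace $\kappa$. For balanced predictions, $\kappa\le|S|\,\|R^{-1}\|_2$.

**Probes** We split the source into a main stream and an auxiliary stream. Fair coin flips merge the auxiliary stream with the target stream. Merged points are read on demand and sorted by $h_0$ into queues, one for each $i\notin S$ and one for all of $S$.

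A *probe* of a queue removes its points up to and including the first source point, and queries the label $Y$ of that point. It also records the number $Z$ of target points removed. For queue $i$, equation (1) gives $\mathbb EZ=\mathbb E r_Y$.

**Walks** The count $Z$ has mean $(Rr)_i$, the weight that subsampling by predicted labels would use. A walk cancels the difference between this proxy and the true weight. It maintains signed tokens, each carrying a class.

$\mathrm{Walk}(y)$ starts with $U=0$ and the single token $(y,+1)$. While some token $(i,s)$ has $i\notin S$, it does the following:

1. Probe queue $i$ to obtain $(Z,Y)$, and add $sZ$ to $U$.
2. If $Y=i$, delete the token. Otherwise keep it and add the token $(Y,-s)$.

The walk returns $U$ and the vector $V\in\mathbb Z^S$ of signed counts of the remaining tokens. When $S=\emptyset$, $U$ is an unbiased estimate of $r_y$ and costs at most $1/\gamma$ labels on average.

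**Weights of hard classes** If $S\neq\emptyset$, a *hard sample* is drawn as follows. Probe queue $S$. Let $\mathbf z\in\mathbb N^S$ count the removed target points by prediction, and let $I$ and $Y$ be the prediction and label of the source point. Run $\mathrm{Walk}(Y)$ and form

$$\mathbf A=\mathbf e_IV^\top,\qquad \mathbf b=\mathbf z-U\mathbf e_I,$$

where $\mathbf e_I$ is a standard basis vector. The routine $\mathrm{Hard}(m,L)$ draws $L$ groups of $\lceil m/L\rceil$ hard samples. In each group it solves the averaged system $\bar{\mathbf A}v=\bar{\mathbf b}$, taking $v=0$ if the system is singular, and clips $v$ to $[0,B]^S$. It returns the coordinatewise median.

**Algorithm Description** Let $\mathrm{DIS}(H')$ be the set of points on which members of $H'$ disagree. Epoch $j$ uses $\delta_j=\delta/(10(j+1)^2)$ and

$$L_j=\Big\lceil8\log\frac1{\delta_j}\Big\rceil,\qquad G_j=\Big\lceil8\log\frac{|H|}{\delta_j}\Big\rceil,\qquad \Gamma_j=\frac{600B^2}{\gamma}\big(G_j+\kappa^2L_j\big).$$

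**Algorithm 1** Walk-based Active Learning under Label Shift (WALLS)

```
Input: class H, blackbox h_0, hard set S, parameters B, γ, κ, δ
Initialize: H_0 ← H
For j = 0, 1, 2, ...
    Read 2^j main-stream points and query those in DIS(H_j),
        obtaining (x_1,y_1), ..., (x_m,y_m)
    If m < G_j, set H_{j+1} ← H_j and go to the next epoch
    r̂_S ← Hard(m, L_j)                        # skipped if S is empty
    For i ≤ m:  (U,V) ← Walk(y_i);  W_i ← U + ⟨V, r̂_S⟩
    For h in H_j:  ê(h) ← median, over G_j groups of size ⌊m/G_j⌋,
                          of the group mean of W_i·1[h(x_i) ≠ y_i]
    H_{j+1} ← { h in H_j : ê(h) ≤ min ê + 2·sqrt(Γ_j/m) }
Output after n main-stream points: any h_n in the current version space
```

## 4. Theoretical Analysis

Errors are measured on the target and queries are counted on the source, so we use the disagreement coefficient

$$\Theta=\max\Big\{1,\ \sup_{t>\nu}\frac{P\big(\mathrm{DIS}(\{h\in H:Q(h\ne h^*)\le t\})\big)}{t}\Big\}.$$

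If $\Theta=\infty$, expressions containing it are read as $\infty$. All proofs are in the appendices.

**Theorem 1** *Under (2), with probability at least $1-\delta$, for all $n\ge1$,*

$$\mathrm{err}(h_n)\le\mathrm{err}(h^*)+\min\left\{12\sqrt{\frac{C_0}n},\ \ 34\sqrt{\frac{\Theta\nu C_0}n}+\frac{288\,\Theta C_0}n\right\},$$

*where*

$$C_0=\Gamma_{\lfloor\log_2n\rfloor}\in\mathcal O\left(\frac{B^2}\gamma\Big(\log|H|+(1+\kappa^2)\log\frac{\log 4n}\delta\Big)\right).$$

The main case is $S=\emptyset$, in which $k$, $\sigma_{\min}$ and $\|\theta\|_2$ all disappear. When there are a few hard classes, only their block of $M^{-1}$ enters.

The opposite extreme, $S=[k]$ and $\gamma=1$, uses standard tools and covers every instance that ALLS covers. Take $B=\|r\|_\infty\le1+\|\theta\|_2$. Our bound is then within a constant of the bias-free ALLS bound, or smaller, in the large-shift regime $\|\theta\|_2\gtrsim1$ for which that bound is stated.

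**Theorem 2** *On the event of Theorem 1, for all $n\ge1$, the total number of labels queried, including probes, is*

$$\mathcal O\left(\frac1\gamma\Big[\min\big\{n,\ \ \Theta\nu n+\Theta\sqrt{C_0n},\ \ \Theta\nu n+\Theta^2C_0\log2n\big\}+C_0\log 2n\Big]\right).$$

The two linear terms that ALLS spends on its holdout and its bias are absent. To restate the result for a target accuracy $\epsilon\le1$, choose $n$ of order $\min\{1,\Theta(\nu+\epsilon)\}\,C_0/\epsilon^2$. For $S=\emptyset$, excess error $\epsilon$ then costs

$$\tilde{\mathcal O}\left(\frac{B^2\min\{1,\Theta(\nu+\epsilon)\}^2}{\gamma^2\epsilon^2}\log\frac{2|H|}\delta\right) \tag{3}$$

labels. The hidden logarithms do not involve $k$.

The number of *unlabeled* points does depend on $k$. Let $\pi_{\min}$ be the least source mass of a queue, which equals $1$ when $S=[k]$.

**Proposition 3** *For fixed $N$ and $n$, each of the following holds with probability at least $1-\delta$.*

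*(i) The first $N$ probes read $\mathcal O((N+\log(1/\delta))/\pi_{\min})$ merged points.*

*(ii) Suppose $S=\emptyset$ and every class also has recall $P(h_0(X)=y\mid Y=y)\ge(1+\gamma)/2$. Then processing $n$ main-stream points reads*

$$\mathcal O\Big(\frac n\gamma+\frac{\log^2(2nk/\delta)}{\gamma^2\pi_{\min}}\Big)$$

*merged points.*

For the example in the introduction, $k$ thus contributes only an additive $\tilde{\mathcal O}(k)$ unlabeled points. This count includes target points, which the ALLS analysis treats as unlimited.

## 5. Lower Bounds

In this section the learner knows $h_0$ and both marginals $P_X$ and $Q_X$. It may request a fresh source label at any point, and it may output any classifier. It *fails at accuracy $\epsilon$* on a family if, on some member, its excess error is at least $\epsilon$ with probability greater than $1/3$.

**Theorem 4** *Let $B\ge6$, $0<\gamma\le1/4$, $d\ge1$ and $0<12\epsilon\le\nu_0\le\mu/3\le1/6$. There is a family with $|H|=2^d$, weights at most $B$, all precisions at least $(1+\gamma)/2$, $\nu\le\nu_0$ and $\Theta\le3\mu/\nu_0$, on which every learner with at most $c\,B^2\mu^2d/(\gamma\epsilon)^2$ labels fails at accuracy $\epsilon$. Here $c>0$ is an absolute constant.*

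These instances have $\Theta(\nu+\epsilon)\le4\mu$. Hence (3) is optimal up to logarithms, jointly in $B$, $\gamma$, $\Theta$, $\nu$, $\epsilon$ and $\log|H|$.

For the next two theorems, fix integers $\ell\ge2$ and $m\ge1$, and put $\beta=(1-\gamma)/(1+\gamma)$. Both families have $|H|=2$, weights at most $9$, and $\sigma_{\min}\ge\gamma/(6k)$. Their conditioning is therefore within a factor $6/\gamma$ of the best possible. Both theorems hold even if queries in $\mathrm{DIS}(H)$ are free and unrestricted.

**Theorem 5** *Let $0<\gamma<1$. There is a family with $k=2m(\ell+2)$ and all precisions at least $(1+\gamma)/2$, on which every learner that requests at most $\frac18m^{1-t/\ell}$ labels in $t$ batches fails at accuracy $\gamma\beta^{\ell+1}/(2\ell+4)$.*

Fix $\gamma$ and a small $\epsilon$, and let $k$ grow. A learner with $t$ batches needs $k^{1-\mathcal O(t/\log(1/\epsilon))}$ labels. The case $t=1$ includes any method that pairs disagreement-based queries with a randomly drawn holdout set. No sharper analysis of such a method can give (3).

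A $k$-free bound thus requires $\Omega(\log(1/\epsilon))$ batches. For fixed $B$, $\gamma$, $|H|$ and $\delta$, that many also suffice. Run a single epoch of length $\mathcal O(1/\epsilon^2)$, advance its walks in parallel, and apply Lemma 9(iii) to each walk with a union bound.

**Theorem 6** *Let $0<\gamma\le1/2$ and $D=\lceil\log(3\ell)/\log(1/\beta)\rceil$. There is a family with $k=2m(\ell D+\ell+2)$ and all precisions at least $(1-\gamma)/2$, on which every learner with at most $\frac18m^{1-1/\ell}$ labels, however adaptive, fails at accuracy*

$$\frac{(\gamma/3)^{\ell+1}}{16(\ell D+\ell+2)}.$$

A precision floor above one half therefore gives a label complexity independent of $k$. Any floor below one half admits well-conditioned instances that need $k^{1-\mathcal O(1/\log(1/\epsilon))}$ labels.

## 6. Conclusion

Adaptive queries can correct label shift without estimating the confusion matrix. This removes the bias, the holdout set and the dependence on the number of classes whenever all precisions exceed one half by a fixed margin, and that threshold cannot be lowered. WALLS maintains an explicit version space and takes $S$, $\gamma$, $B$ and $\kappa$ as inputs. We leave open an oracle-efficient version, adaptation to an unknown hard set, and the optimal dependence on $\kappa$.

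## Appendix A. Deviation Analysis for Theorems 1 and 2

### A.1 Deviation Bound

Fix an epoch $j$. Condition on the earlier epochs and on the number $m\ge G_j$ of queried main-stream points. These points are then i.i.d. from $P$ conditioned on $X\in\mathrm{DIS}(H_j)$. Define

$$e(h)=\mathbb E_P\big[r_Y\mathbb 1[h(X)\ne Y]\ \big|\ X\in\mathrm{DIS}(H_j)\big].$$

**Theorem 7** *With probability at least $1-2\delta_j$, every $h\in H_j$ satisfies $|\hat e(h)-e(h)|\le\sqrt{\Gamma_j/m}$.*

Let $\tilde e(h)$ be the mean of $W_1\mathbb 1[h(x_1)\ne y_1]$ given $\hat r_S$. We bound separately

$$\Delta_1=\tilde e(h)-e(h),\qquad\Delta_2=\hat e(h)-\tilde e(h).$$

The first is the error in the hard weights, and the second is sampling noise. Both bounds use the *median principle*, a case of Hoeffding's inequality: if each of $L$ independent events has probability at least $3/4$, then more than half occur with probability at least $1-e^{-L/8}$.

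### A.2 Bounding Walk Stochasticity

**Lemma 8** *Given the main stream and all earlier probes, a probe of queue $i\notin S$ has $Y\sim R_{i\cdot}$ and*

$$\mathbb E[Z-r_Y]=0,\qquad\mathbb E(Z-r_Y)^2\le3B^2.$$

*A probe of queue $S$ has $\mathbb E\mathbf z=(Mr)_S/\pi_S$ and $\mathbb E\|\mathbf z\|_2^2\le3B^2$. It also satisfies $\mathbb E[\mathbf e_Iv_Y]=(Mv)_S/\pi_S$ for every $v\in\mathbb R^k$.*

**Proof** Sorting an i.i.d. sequence by the cells of a partition produces independent i.i.d. sequences with the conditional laws. Probe outcomes use only the order within a queue, so each probe sees a fresh sequence.

In queue $i$, the count $Z$ is geometric and independent of $Y\sim R_{i\cdot}$. By (1), its mean is

$$w=Q(h_0(X)=i)/\pi_i=\mathbb Er_Y\le B.$$

Hence $\mathbb E(Z-r_Y)^2=w(1+w)+\mathrm{Var}(r_Y)\le3B^2$.

In queue $S$, the source point has law $P(\cdot\mid h_0(X)\in S)$, which gives the last claim. The number $Z$ of target points is geometric with mean $w=Q(h_0(X)\in S)/\pi_S\le B$. Given $Z$, these points have law $Q(\cdot\mid h_0(X)\in S)$. Together with (1) this gives $\mathbb E\mathbf z$. Finally, $\mathbb E\|\mathbf z\|_2^2\le\mathbb EZ^2=w+2w^2\le3B^2$. ∎

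**Lemma 9** *Let $\mathrm{Walk}(y)$ make $T$ probes and return $(U,V)$.*

*(i) $\mathbb ET\le1/\gamma$, $\ \mathbb E\|V\|_1\le1$ and $\mathbb E\|V\|_1^2\le2/\gamma$.*

*(ii) $U+\langle V,r_S\rangle$ has mean $r_y$ and second moment at most $4B^2/\gamma$.*

*(iii) With probability at least $1-\delta'$, any $N$ successive walks make at most $\lceil2N/\gamma+8\log(1/\delta')/\gamma^2\rceil$ probes in total.*

*(iv) If $(Mv)_i=0$ for all $i\notin S$, then $\mathbb E\langle V,v_S\rangle=v_y$.*

**Proof** (i) Let $K_t\ge0$ be the number of tokens after $t$ probes, so $K_0=1$. Each probe changes it by some $\xi_t\in\{\pm1\}$, whose conditional mean is at most $-\gamma$ by (2). Each probe therefore increases $K_t^2$ by at most $1$ in conditional mean. Thus

$$0\le\mathbb EK_{T\wedge t}\le1-\gamma\,\mathbb E[T\wedge t],\qquad\mathbb EK_{T\wedge t}^2\le1+\mathbb E[T\wedge t].$$

Let $t\to\infty$, apply Fatou's lemma, and use $\|V\|_1\le K_T$.

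(ii) Track $U+\sum s\,r_i$, where the sum runs over the current tokens $(i,s)$. This quantity starts at $r_y$. A probe for a token of sign $s$ changes it by $s(Z-r_Y)$, whether or not $Y=i$. Therefore

$$U+\langle V,r_S\rangle=r_y+\sum_{t\le T}s_t(Z_t-r_{Y_t}).$$

By Lemma 8, the sum is a stopped martingale with second moments at most $3B^2\,\mathbb ET\le3B^2/\gamma$. It converges in $L^2$ and so has mean zero. The second moment of the left side is at most $B^2+3B^2/\gamma\le4B^2/\gamma$.

(iii) Concatenate the increments $\xi_t$ of the $N$ walks, and pad the sequence with $-1$. Until the last walk ends, every partial sum is at least $-N$. For an integer $u\ge2N/\gamma$, the Azuma–Hoeffding inequality bounds the probability of more than $u$ probes by

$$\exp\big(-(\gamma u-N)^2/(2u)\big)\le\exp(-\gamma^2u/8).$$

(iv) The token sum $\sum s\,v_i$ starts at $v_y$ and changes by $-s\,v_Y$ at each probe. These increments are bounded and have conditional mean $-s(Rv)_i=0$. Optional stopping applies because $\mathbb ET<\infty$. ∎

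### A.3 Bounding Hard-Class Error

**Lemma 10** *If $S\neq\emptyset$, then with probability at least $1-\delta_j$,*

$$\|\hat r_S-r_S\|_\infty\le22B\kappa\sqrt{L_j/(\gamma m)}.$$

**Proof** For $u\in\mathbb R^S$, let $v$ solve $(Mv)_S=u$ and $(Mv)_i=0$ for $i\notin S$. Then $v_S=(M^{-1})_{SS}\,u$. Lemmas 9(iv) and 8 give

$$\mathbb E[\mathbf A]\,v_S=\mathbb E[\mathbf e_Iv_Y]=u/\pi_S.$$

So $\mathbb E\mathbf A$ is invertible, and its inverse $\pi_S(M^{-1})_{SS}$ has norm at most $\kappa$.

Next, $\mathbf b-\mathbf Ar_S=\mathbf z-\mathbf e_I(U+\langle V,r_S\rangle)$ has mean zero by Lemmas 8 and 9(ii). Its mean squared norm is at most $6B^2+8B^2/\gamma\le14B^2/\gamma$. Lemma 9(i) also gives $\mathbb E\|\mathbf A\|_F^2\le2/\gamma$.

Consider a group of $g=\lceil m/L_j\rceil$ samples. By Chebyshev's inequality, with probability at least $3/4$,

$$\|\bar{\mathbf A}-\mathbb E\mathbf A\|_F\le\frac4{\sqrt{\gamma g}},\qquad\|\bar{\mathbf b}-\bar{\mathbf A}r_S\|_2\le\frac{11B}{\sqrt{\gamma g}}.$$

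If $\sqrt{\gamma g}\ge8\kappa$, then $\|\bar{\mathbf A}^{-1}\|_2\le2\kappa$ on this event. The group's clipped solution is then within $22B\kappa/\sqrt{\gamma g}$ of $r_S$ in every coordinate. If $\sqrt{\gamma g}<8\kappa$, that bound exceeds $B$ and holds by clipping. The median principle completes the proof. ∎

### A.4 Combining the Terms

Write

$$W_i=\big(U+\langle V,r_S\rangle\big)+\langle V,\hat r_S-r_S\rangle.$$

Given $y_i$, the walk is independent of $x_i$ and $\hat r_S$. By Lemma 9(i) and (ii), $|\Delta_1|\le\|\hat r_S-r_S\|_\infty$, and $\Delta_1=0$ when $S=\emptyset$. The same statements give

$$\mathbb E[W_i^2\mid\hat r_S]\le2\big(4B^2/\gamma+2B^2/\gamma\big)=12B^2/\gamma.$$

Given $\hat r_S$, the weighted losses are i.i.d., and each group holds at least $m/(2G_j)$ of them. Apply Chebyshev's inequality, the median principle and a union bound over $H_j$. With probability at least $1-\delta_j$, every $h\in H_j$ has $|\Delta_2|\le10B\sqrt{G_j/(\gamma m)}$. Since $10^2+22^2\le600$, Lemma 10 and the Cauchy–Schwarz inequality prove Theorem 7. ∎

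## Appendix B. Correctness and Sample Complexity

### B.1 Proof of Theorem 1

Let $n_j=2^j$ and $\mu_j=P(\mathrm{DIS}(H_j))$. Let $m_j$ be the value of $m$ in epoch $j$, and let $\epsilon_j$ be the largest excess error in $H_j$.

An epoch draws at most $2m_j$ hard samples, because it draws any only when $m_j\ge G_j\ge L_j$. It therefore runs at most $3m_j$ walks. Given the past, the following hold together with probability at least $1-5\delta_j$:

- The conclusion of Theorem 7 holds if $m_j\ge G_j$.
- If $\mu_jn_j\ge2G_j$, then $m_j\ge\mu_jn_j/2$, by a Chernoff bound.
- $m_j\le2\mu_jn_j+L_j$, by a Chernoff bound.
- The walks make at most $\lceil6m_j/\gamma+L_j/\gamma^2\rceil$ probes, by Lemma 9(iii).

Since $\sum_j5\delta_j<\delta$, we may assume these statements in every epoch.

We first show by induction that $h^*\in H_j$ for all $j$, and that

$$\epsilon_{j+1}\le6\sqrt{\mu_j\Gamma_j/n_j}. \tag{4}$$

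Members of $H_j$ agree outside $\mathrm{DIS}(H_j)$. So when an update occurs,

$$\mathrm{err}(h)-\mathrm{err}(h^*)=\mu_j\big(e(h)-e(h^*)\big)\quad\text{for all } h\in H_j.$$

By Theorem 7, $h^*$ survives the update, and every survivor has excess error at most $4\mu_j\sqrt{\Gamma_j/m_j}$.

If $\mu_jn_j\ge2G_j$, an update occurs with $m_j\ge\mu_jn_j/2$, and (4) follows. Otherwise,

$$\epsilon_{j+1}\le Q(\mathrm{DIS}(H_j))\le B\mu_j\le B\sqrt{2\mu_jG_j/n_j},$$

which also implies (4).

Now let $J=\lfloor\log_2n\rfloor$, so that $h_n\in H_J$ and $\Gamma_j\le C_0$ for $j\le J$. Using $\mu_j\le1$ in (4), and $\epsilon_0\le1$, we get $\epsilon_j\le6\sqrt{2C_0/n_j}$ for $j\le J$. Since $n_J>n/2$, this is the first bound.

For the second bound, every $h\in H_j$ satisfies $Q(h\ne h^*)\le2\nu+\epsilon_j$. Hence

$$\mu_j\le\Theta(2\nu+\epsilon_j). \tag{5}$$

Put $x_j=\Theta C_0/n_j$ and $a_j=24\sqrt{\nu x_j}+144x_j$. For $j<J$, (4) and (5) give

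$$\epsilon_{j+1}\le\sqrt{72x_{j+1}(2\nu+\epsilon_j)}\le12\sqrt{\nu x_{j+1}}+72x_{j+1}+\frac{\epsilon_j}4=\frac{a_{j+1}}2+\frac{\epsilon_j}4.$$

We have $\epsilon_0\le a_0$ and $a_j\le2a_{j+1}$, so $\epsilon_j\le a_j$ for all $j\le J$ by induction. Taking $j=J$ proves the theorem. ∎

### B.2 Proof of Theorem 2

On the event above, epoch $j\le J$ queries

$$\mathcal O\big(m_j/\gamma+L_j/\gamma^2\big)=\mathcal O\big((\mu_jn_j+C_0)/\gamma\big)$$

labels. It remains to bound $\sum_{j\le J}\mu_jn_j$ in three ways.

First, the sum is at most $2n$. Second, (5) and $\epsilon_j\le6\sqrt{2C_0/n_j}$ bound it by $\mathcal O(\Theta\nu n+\Theta\sqrt{C_0n})$. Third, (5) and $\epsilon_j\le a_j\le12\nu+156x_j$ bound it by $\mathcal O(\Theta\nu n+\Theta^2C_0\log2n)$. ∎

### B.3 Proof of Proposition 3

(i) A merged point is read only while a probe is waiting. It completes that probe with conditional probability at least $\pi_{\min}/2$. A Chernoff bound gives the claim.

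(ii) Let $p_i=P(Y=i)$. Let $\pi_iv_i$ be the expected number of probes of queue $i$ in a walk started from $Y\sim p$. Every token that is created is eventually deleted, so

$$v_iM_{ii}=p_i+\sum_{y\ne i}v_yM_{yi}.$$

At an index maximizing $v_i$, this yields $v_i(2M_{ii}-p_i)\le p_i$. The recall assumption then gives $\max_iv_i\le1/\gamma$.

For each main-stream point that starts no walk, add an imaginary walk with separate randomness. The resulting $n$ walks are i.i.d., and they include the real ones. Each of the next three statements fails with probability at most $\delta/3$.

1. By Lemma 9(iii), every walk has at most $\tau=\mathcal O(\log(2n/\delta)/\gamma^2)$ probes.
2. By a Chernoff bound, for every $i$ the per-walk counts at queue $i$, truncated at $\tau$, sum to at most $2n\pi_i/\gamma+\tau\log(3k/\delta)$.
3. By a Chernoff bound, a merged prefix of length $\mathcal O(n/\gamma+\tau\log(3k/\delta)/\pi_{\min})$ supplies that many source points to every queue.

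Together they prove the claim. ∎

## Appendix C. Theorem 4 Proof

In Appendices C and D, points are identified with classes and $h_0$ is the identity. Thus $R_{xy}=P(Y=y\mid X=x)$. Specifying $P_X$, $R$ and weights with $\mathbb E_Pr_Y=1$ defines the label shift $Q(x,y)=r_yP(x,y)$. Its marginal is $Q_X(x)=P_X(x)(Rr)_x$.

**Construction** Put $\alpha=\nu_0/\mu\le1/3$ and $\tau=6\epsilon/\nu_0\le1/2$. Take $d$ blocks, each with three classes $a,b,c$ and an unknown sign $s$. Within a block, set

$$P_X(a)=\frac\mu d,\qquad P_X(b)=P_X(c)=\frac{\nu_0}{4dB},$$

$$r_a=\alpha(1-s\tau),\qquad r_b=3\alpha(1+s\tau),\qquad r_c=B-r_b.$$

Point $a$ has label $a$ with probability $3/4$ and label $b$ otherwise. Each of the points $b,c$ has its own label with probability $(1+\gamma_s)/2$ and the other's label otherwise, where

$$\gamma_s=\frac{\gamma B}{B-2r_b}\in[\gamma,2\gamma].$$

The values of $Rr$ at $a,b,c$ are $3\alpha/2$, $(1-\gamma)B/2$ and $(1+\gamma)B/2$. So $Q_X$ does not depend on the signs.

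One further point, which always has its own label, takes the remaining mass under both distributions. Its source mass is at least $1/3$, so its weight is at most $3$.

Since $r_c\ge3r_b$ and $\gamma_s\le1/2$, label $c$ is target-optimal at $b$ and $c$. Let $H$ consist of the $2^d$ classifiers that choose $a$ or $b$ at each point $a$ and use the optimal labels elsewhere. Then $H$ contains a Bayes classifier.

The points $a$ contribute $\frac34\nu_0(1-\tau)$ to its error, and the points $b,c$ have total target mass $\nu_0/4$. Hence $3\nu_0/8\le\nu\le\nu_0$. As $P(\mathrm{DIS}(H))=\mu$, we get $\Theta\le3\mu/\nu_0$.

The optimal label at $a$ flips with $s$, and any other label costs at least $3\nu_0\tau/(2d)=9\epsilon/d$.

**Information bound** We use Assouad's method. Flipping one sign affects only the labels at that block's points $b$ and $c$. Their Bernoulli parameters lie in $[1/2,3/4]$, and

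$$|\gamma_+-\gamma_-|\le48\gamma\alpha\tau/B=288\,\gamma\epsilon/(B\mu).$$

Each query in the block therefore contributes KL divergence at most $\chi=\mathcal O\big((\gamma\epsilon/(B\mu))^2\big)$.

Suppose there are $N$ queries in total. By the chain rule, Pinsker's inequality and Jensen's inequality, the total variation distance between transcripts at neighboring sign vectors averages at most $\sqrt{\chi N/(2d)}$. For a small enough constant in the theorem, this is at most $1/10$.

Under uniform signs, the expected fraction of misclassified points $a$ is then at least $0.45$. This fraction is at least $1/8$ with probability at least $(0.45-0.125)/0.875>1/3$. In that case the excess error exceeds $\epsilon$. ∎

## Appendix D. Theorem 5 and Theorem 6 Proofs

### D.1 The Two Families

Let $P_X$ be uniform, so $M=R/k$. The *base classes* are triples $(j,i,s)$ with layer $j\in\{0,\dots,\ell+1\}$, pair index $i\in[m]$ and sign $s=\pm1$.

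A *signed permutation* acts by $(i,s)\mapsto(f(i),\tau_is)$, where $f$ is a permutation and the $\tau_i=\pm1$ are called *twists*. Let $F$ map each layer $j\le\ell$ to the next by a signed permutation, which is the trivial one for $j=0$.

In both families, a point $y$ of layer $0$ has label $y$ with probability $(1+\gamma)/2$ and label $Fy$ otherwise. A point of layer $\ell+1$ always has its own label. The families differ in layers $1,\dots,\ell$.

**Family I (Theorem 5)** These layers follow the same rule as layer $0$. We call each of their pairs of points a *link*, and put $T=F$.

**Family II (Theorem 6)** Each base class $y=y^0$ in these layers gets $D$ further classes $y^1,\dots,y^D$. Let $\Pi$ map each of these layers to itself by a signed permutation.

- For $u<D$, point $y^u$ has label $y^u$ with probability $(1-\gamma)/2$ and label $y^{u+1}$ otherwise.
- Point $y^D$ has labels $y^D$, $\Pi y$ and $Fy$ with probabilities $(1-\gamma)/2$, $(2+\gamma)/4$ and $\gamma/4$.

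The links are the pairs of points $y^D$, and $T=F\Pi^{-1}$.

In both cases, the family consists of the instances in which $T^\ell$ multiplies the sign of every layer-$1$ base class by one common bit $\omega=\pm1$. Only the rows of $R$ at links vary across the family.

**Weights** Define $\bar r=\beta$ on layer $0$, $\bar r=6$ on the classes $y^D$, and $\bar r=1$ elsewhere. Let $\rho$ solve

$$(R\rho)_x=\begin{cases}\gamma s&\text{if } x=(\ell+1,i,s),\\ 0&\text{otherwise.}\end{cases}$$

The matrix $R$ is invertible by Lemma 11 below. Set $r=(\bar r+\rho)/\Lambda$, where $\Lambda=\mathbb E_P\bar r_Y$. Since $R\rho$ sums to zero, $\mathbb E_Pr_Y=1$. The vectors $R\bar r$ and $R\rho$ are the same throughout the family, and hence so are $\Lambda$ and $Q_X$.

### D.2 Bounding the Error Gap

**Lemma 11** *In both families, $\sigma_{\min}\ge\gamma/(6k)$ and $0<r\le9$. There is a Bayes classifier $g_\omega$ that depends only on $\omega$, and $g_+,g_-$ differ exactly on layer $0$. A classifier that differs from $g_\omega$ on at least $m$ points of layer $0$ has excess error at least the accuracy stated in the corresponding theorem.*

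**Proof** *Conditioning.* Let $R'$ be $R$ without the rows and columns of layer $0$. The largest entries of its rows form a weighted permutation matrix with entries at least $1/2+\gamma/4$. The remainder has row and column sums at most $1/2-\gamma/4$. Thus $\|R'^{-1}\|_2\le2/\gamma$. Moreover,

$$R=\begin{pmatrix}\frac{1+\gamma}2I&E\\0&R'\end{pmatrix},\qquad\|E\|_2=\frac{1-\gamma}2.$$

Block inversion gives $\|R^{-1}\|_2\le2+4/\gamma\le6/\gamma$.

*The perturbation.* In Family I, $\rho(y)=-\beta\rho(Fy)$ outside the last layer. So $|\rho|\le\gamma$ and $\rho(1,i,s)=(-\beta)^\ell\gamma\omega s$.

In Family II, $\rho(y^u)=(-\beta)^u\rho(y)$. The equation at $y^D$ becomes

$$\rho(\Pi y)=-\alpha\rho(Fy)-\eta\rho(y),\qquad\alpha=\frac\gamma{2+\gamma},\qquad|\eta|\le\beta^D\le\frac1{3\ell}.$$

Let $\rho^\circ$ solve the same recursion on base classes with $\eta=0$. Its magnitude on layer $j$ is $\gamma\alpha^{\ell+1-j}$. Let $e_j$ be the maximum of $|\rho-\rho^\circ|$ over the base classes of layer $j$, divided by that magnitude.

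Then $e_{\ell+1}=0$ and $e_j\le e_{j+1}+|\eta|(1+e_j)$. Hence $1+e_j\le(1-|\eta|)^{-\ell}\le3/2$ for $j\ge1$. So again $|\rho|\le\gamma$. Also, $\rho(1,i,s)$ has sign $(-1)^\ell\omega s$ and magnitude at least $\gamma\alpha^\ell/2$.

*The weights.* On layer $0$ we have $\bar r(y)+\rho(y)=\beta(1-\rho(Fy))>0$, and positivity elsewhere follows from $|\rho|\le\gamma<1$. The classes of layer $0$ have source mass at most $1/4$, so $\Lambda\ge3/4$ and $r\le9$. In addition, $\Lambda\le1$ in Family I and $\Lambda\le6$ in Family II.

*The Bayes classifier.* At $x$, an optimal label maximizes the score $R_{xy}(\bar r(y)+\rho(y))$. Outside layer $0$ it can be chosen independently of the instance:

- In the last layer, the point's own label is optimal.
- At a link point $y$ of Family I, its own label wins by $\gamma-(1-\gamma)\rho(Fy)>0$.
- At $y^u$ with $u<D$ in Family II, label $y^{u+1}$ scores at least $(1-\gamma^2)/2$, and label $y^u$ scores at most that.
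- At $y^D$ in Family II, its own label scores more than $1$, and the others score less than $1$.

At a point $y$ of layer $0$, labels $y$ and $Fy$ score

$$\tfrac{1-\gamma}2\big(1-\rho(Fy)\big)\quad\text{and}\quad\tfrac{1-\gamma}2\big(1+\rho(Fy)\big).$$

The winner depends only on $y$ and $\omega$, and it flips with $\omega$. Any other label costs at least $(1-\gamma)|\rho(Fy)|/(k\Lambda)$.

So $m$ mistakes cost at least $\frac mk\gamma\beta^{\ell+1}$ in Family I. In Family II they cost at least

$$\frac mk\cdot\frac{\gamma\alpha^\ell}{24}\ge\frac m{8k}\Big(\frac\gamma3\Big)^{\ell+1}.$$

These are the stated accuracies. ∎

We take $H=\{g_+,g_-\}$. Labels in $\mathrm{DIS}(H)$ have the same law throughout the family, so they carry no information.

### D.3 Hiding the Bit

Draw $\omega$ uniformly, and draw the unknown signed permutations uniformly subject to $\omega$. We help the learner by letting a query at a link reveal that link's permutation values and twists. We may then assume that it queries only links, each at most once, and at most $N\le m/8$ in total.

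Following $T$ from each pair of layer $1$ partitions the links into $m$ *chains* of $\ell$ links each. The condition on $\omega$ says exactly that the twists on each chain multiply to $\omega$. The underlying permutations therefore remain independent and uniform. Given them, the twists of any set of links containing no whole chain are also independent and uniform.

Let $\mathbb P_0$ be the model with no constraint on the twists. A transcript that contains no whole chain has the same probability under $\mathbb P_0$ as under either value of $\omega$. So the total variation distance between the transcript laws for $\omega=\pm1$ is at most the $\mathbb P_0$-probability of querying a whole chain.

**Lemma 12** *That probability is at most $N^J(2/m)^{J-1}$, where $J=\lceil\ell/t\rceil$ in Family I and $J=\ell$ in Family II.*

**Proof** Number the queries in order, and reveal permutation values one at a time. Given the past, each new value is uniform over at least $m-N\ge m/2$ possibilities.

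*Family II.* A whole chain gives distinct query indices $q_1,\dots,q_\ell$ such that, for each $u<\ell$, the $F$-value of $q_u$ and the $\Pi$-value of $q_{u+1}$ are the same pair.

Fix the indices. Each of these equalities is decided when the later of its two values is revealed, and it then holds with conditional probability at most $2/m$. Different equalities use different values. A union bound over the indices gives the claim.

*Family I.* Each batch is announced before its answers are revealed. Call a query *guided* if its link was the answer to a query in an earlier batch, and *blind* otherwise. A *run* consists of a blind query and the successive guided queries that follow it along $F$. Batch numbers strictly increase along a run, so a run has at most $t$ links.

A whole chain starts with a blind query and splits into at least $J$ runs. Let $q_1,\dots,q_J$ index the blind queries that start the first $J$ of them. Since $q_{u+1}$ is blind, its predecessor on the chain is queried in the same batch or a later one. So for each $u<J$, some query in the run of $q_u$ returns the link of $q_{u+1}$ after that link has been announced.

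Fix the indices. Only one query can cause this event, namely the one in the run of $q_u$ that lies in the layer before $q_{u+1}$. That query is identifiable before its answer is revealed, and it succeeds with conditional probability at most $2/m$. Different $u$ use different queries. A union bound over the indices completes the proof. ∎

Under the budget of either theorem, $N\le\frac18m^{1-1/J}$. The bound of Lemma 12 is then at most $2^{J-1}8^{-J}\le1/8$. Hence every guess of $\omega$ is wrong with probability at least $7/16$.

Guess $\omega$ by choosing whichever of $g_+,g_-$ agrees more often with the learner's output on layer $0$. Whenever this guess is wrong, the output differs from $g_\omega$ on at least $m$ of those $2m$ points. Lemma 11 and averaging over the family prove Theorems 5 and 6. ∎
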